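\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{volovikov}{Volovikov's Theorem}

\begin{document}

\title{Regret-free truth-telling with truncated ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a ballot must be for a voting rule to be regret-free truth-telling. There are $n\geq2$ agents, each of whom ranks only his best $k$ out of $m\geq3$ alternatives, and rules are onto. Arribillaga, Bonifacio and Fernandez showed that $k=1$ forces a dictatorship. We prove that a dictatorship is forced exactly when $k<m/2$. Next, we prove that an anonymous and unanimous regret-free truth-telling rule exists if and only if $kn>m(n-1)$ or rankings are complete. A refinement of the maxmin method attains this bound for all $n$ and $m$. Finally, we drop unanimity. When $n$ is a prime power, a topological argument shows that the shortest ballot for an anonymous regret-free truth-telling rule leaves exactly $\lceil (m-1)/n\rceil$ alternatives unranked. For other $n$, this number is attainable, and it is asymptotically optimal as $m/n\to\infty$.
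\end{abstract}

\section{Introduction}

Many elections let voters rank only a few candidates. Short ballots are easier to fill in and to count, but they also limit the incentives that a voting rule can provide. This paper measures that limitation.

Strategy-proofness is too demanding a standard for this purpose. With three or more possible outcomes, it leads to dictatorship whatever the length of the ballot \citep{gibbard,satterthwaite}. Regret-free truth-telling, introduced by \citet{fernandez}, asks for less. An agent who has told the truth and observed the winner should be unable to name a report that would certainly have done no worse and might have done better.

For this property, ballot length matters. \citet*{abf}, henceforth ABF, show that a regret-free truth-telling rule that uses only the agents' first choices is dictatorial. They also show that several maxmin and approval rules, which use longer ballots, are regret-free truth-telling. We ask how far their impossibility extends, and whether other rules can do with less information than their examples use.

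Let there be $n\geq 2$ agents and $m\geq3$ alternatives, and let all rules be onto. Call a rule \emph{top-$k$-only} if it uses only each agent's ranking of his best $k$ alternatives. Our first result is that the impossibility extends from $k=1$ to every $k<m/2$, and no further. Among unanimous rules it extends to every $k\leq m/2$, and again no further.

We then turn to anonymous rules. ABF prove that the maxmin rule with a fixed tie-breaking order is regret-free truth-telling only when $n\geq m-1$ or $n$ divides $m-1$. We show that a different anonymous tie-breaking works for all $n$ and $m$. Our main lower bound says that no anonymous and unanimous rule can do with shorter ballots than the resulting rule. For $k\leq m-2$, an anonymous, unanimous, top-$k$-only and regret-free truth-telling rule exists if and only if
\begin{equation}\label{threshold}
kn>m(n-1).
\end{equation}
ABF obtain the same inequality for one family, the neutral $k$-approval rules with $n>2$ and $1<k<m-1$. Here it constrains every anonymous and unanimous rule. In particular, such rules need complete rankings as soon as $n\geq m/2$.

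With ten alternatives, for example, ballots with four names allow only dictatorships. An anonymous and unanimous rule for three agents needs seven names, and one for five or more agents needs the complete ranking.

Lastly, we ask what is gained by giving up unanimity. For all $n$ and $m$ we construct an anonymous regret-free truth-telling rule that leaves $\lceil (m-1)/n\rceil$ alternatives unranked. This saves at most one name. We prove that the construction is optimal when $n$ is a prime power. For other $n$ we do not determine the exact optimum in general, but our upper and lower bounds agree asymptotically as $m/n\to\infty$.

\subsection{Related literature}

The closest work is ABF. Their Proposition 1 treats tops-only rules by moving the winner to the bottom of an agent's preference, and we use the same device in Lemma \ref{omission}. The proof of our Theorem \ref{setmaxmin} adapts their argument for maxmin rules, in which the other agents lift two alternatives to the top of their rankings. Evaluating alternatives in a Rawlsian way by a measure of their lower contour sets is an older idea; see \citet{sprumont}.

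Regret-free truth-telling coincides with immunity to manipulation under winner information \citep{reijngoud,endriss}. This is an instance of the dominating manipulations studied by \citet{conitzer}. More recently, \citet{ikeda} proves that tops-only onto rules are dictatorial under another weakening of strategy-proofness, called worst-case strategy-proofness. Our argument extends that result to all $k<m/2$ as well (Remark \ref{wcsp}). \citet{yoshimura} studies how much an agent must know in order to manipulate a tops-only rule safely.

Work on truncated ballots has examined how well they approximate a given rule \citep{bentert,ayadi} and how hard it is to compute a manipulation \citep{menon}. We know of no earlier lower bound on ballot length, beyond the tops-only case, that covers all regret-free truth-telling rules.

Our topological argument follows the test map method \citep[see][]{matousek} and rests on a theorem of \citet{volovikov}. Using a prime power symmetry to bound the information that a function needs goes back to work on evasiveness, notably \citet{kss}. Transportation problems are combined with equivariant topology, for a different purpose, by \citet{kha}.

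\medskip
Section \ref{prelim} contains the model and two lemmas. Section \ref{short} gives the threshold for dictatorship, Section \ref{anon} treats anonymous rules, and Section \ref{summary} collects the bounds. The theorems are proved in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Model}

Let $N=\{1,\dots,n\}$, with $n\geq2$, be the set of \emph{agents}, and let $X$ be a set of $m\geq3$ \emph{alternatives}. The set of strict orders on $X$ is $\mathcal P$. For $P_i\in\mathcal P$, we write $R_i$ for the associated weak order and $t_j(P_i)$ for the alternative in position $j$, counting from the bottom. The \emph{lower contour set} of $x$ is $L(x,P_i)=\{y: xR_iy\}$. A \emph{bottom segment} of $P_i$ is a set $\{t_1(P_i),\dots,t_j(P_i)\}$ with $0\leq j\leq m$.

A \emph{rule} is an onto function $f:\mathcal P^n\to X$. It is
\begin{itemize}
\item \emph{dictatorial} if some agent always obtains his best alternative;
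\item \emph{unanimous} if it selects $x$ whenever all agents rank $x$ first;
\item \emph{efficient} if no alternative is ever preferred to the outcome by all agents;
\item \emph{anonymous} if permuting the agents' reports never changes the outcome.
\end{itemize}

Throughout, $k\in\{1,\dots,m-1\}$ and
\[
r=m-k.
\]
An agent who reports $P_i$ \emph{omits} the alternatives in $B(P_i)=\{t_1(P_i),\dots,t_r(P_i)\}$ and \emph{lists} the other $k$. His \emph{list} is the set $X\setminus B(P_i)$, and his \emph{ballot} is that set ordered by $P_i$.

\begin{definition}
A rule $f$ is \textbf{top-$k$-only} if $f(P)=f(P')$ whenever each agent has the same ballot at $P$ and at $P'$.
\end{definition}

Tops-only rules are the case $k=1$, and every rule is top-$(m-1)$-only. A top-$k$-only rule is also top-$k'$-only for each $k'>k$.

Given a function $g$ of the agents' reports, the \emph{option set} of agent $i$ at $P_{-i}$ is $O_i(P_{-i})=\{g(Q,P_{-i}):Q\in\mathcal P\}$. The agent is \emph{pivotal} at $P_{-i}$ if this set has more than one element. We say that $g$ \emph{depends on} $i$ if he is pivotal at some $P_{-i}$.

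\subsection{Regret-free truth-telling}

\begin{definition}
A rule $f$ is \textbf{regret-free truth-telling} if, whenever $f(P_i',P_{-i})\,P_i\,f(P)$, there is $P^\star_{-i}$ with
\[
f(P_i,P^\star_{-i})=f(P)\quad\text{and}\quad f(P)\,P_i\,f(P_i',P^\star_{-i}).
\]
We call $P^\star_{-i}$ a \textbf{witness} against $P_i'$.
\end{definition}

Under such a rule, an agent cannot change the outcome without changing the part of his ranking that lies below it.

\begin{lemma}\label{invariance}
Let $f$ be regret-free truth-telling.
\begin{enumerate}
\item[(i)] If $f(P)=t_j(P_i)$ and $t_l(P_i')=t_l(P_i)$ for each $l<j$, then $f(P_i',P_{-i})=f(P)$.
\item[(ii)] If $f$ is unanimous, then it is efficient.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use strong induction on $j$. Let $x=f(P)$ and take any $P^\star_{-i}$ with $f(P_i,P^\star_{-i})=x$. Suppose that $f(P_i',P^\star_{-i})$ is worse than $x$ under $P_i$. Then it equals $t_l(P_i')$ for some $l<j$. The induction hypothesis, with the roles of $P_i$ and $P_i'$ exchanged, gives $f(P_i,P^\star_{-i})=t_l(P_i')\neq x$, a contradiction.

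Hence $f(P_i',P_{-i})$ is not worse than $x$, and there is no witness against $P_i'$. The latter implies that $f(P_i',P_{-i})$ is not better than $x$ either.

(ii) Suppose that all agents prefer $y$ to $f(P)$. Move $y$ to the top of their preferences, one agent at a time. By (i) the outcome does not change, which contradicts unanimity.
\end{proof}

\begin{remark}\normalfont
ABF prove that no Condorcet consistent and monotone rule is regret-free truth-telling if $n\notin\{2,4\}$, or if $n=4$ and $m>3$. Their monotonicity condition says that reordering the alternatives above the outcome never leads to a worse outcome. By Lemma \ref{invariance}(i), this hypothesis can be deleted.
\end{remark}

A function $g$ from profiles to alternatives, not necessarily onto, has the \emph{omission property} if
\[
g(P)\in B(P_i)\quad\text{implies that $i$ is not pivotal at }P_{-i}.
\]
The property is inherited by the functions obtained from $g$ by fixing the reports of some agents.

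\begin{lemma}\label{omission}
Every top-$k$-only and regret-free truth-telling rule has the omission property. Moreover, any function $g$ with this property satisfies the following.
\begin{enumerate}
\item[(i)] The outcome does not change if any set of agents who omit it change their reports. In particular, if all agents omit the outcome at some profile, then $g$ is constant.
\item[(ii)] If $i$ is pivotal at $P_{-i}$, then he lists the outcome whatever he reports, and $|O_i(P_{-i})|\geq r+1$.
\item[(iii)] If $g$ is anonymous and $j\neq i$, then $|O_i(P_{-i})\cap B(P_j)|\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i$ omits the outcome, moving it to the bottom of $P_i$ does not alter his ballot. Lemma \ref{invariance}(i) with $j=1$ then gives the omission property.

For (i), change the reports one at a time. The first claim of (ii) restates the omission property. The second follows because a set of at most $r$ options could be omitted entirely.

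For (iii), display only the reports of $i$ and $j$. Suppose that $x=g(Q,P_j)$ and $y=g(Q',P_j)$ both lie in $B(P_j)$. Agent $j$ is pivotal at neither profile, so $g(Q,Q')=x$ and $g(Q',Q)=y$. Anonymity gives $x=y$.
\end{proof}

\section{Short ballots and dictatorship}\label{short}

Corollary 2 of ABF is the case $k=1$ of part (i) below.

\begin{theorem}\label{dictator}\leavevmode
\begin{enumerate}
\item[(i)] There is a non-dictatorial, top-$k$-only and regret-free truth-telling rule if and only if $k\geq m/2$.
\item[(ii)] There is such a rule that is also unanimous if and only if $k>m/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{proofdictator}.\end{proof}

The idea can be seen with two agents. If their lists are disjoint, one of them omits the outcome, so the other's ballot imposes it. If both agents matter, all ballots that impose an outcome must impose the same alternative $a$, and they must list it. When $k<m/2$ there are two disjoint lists that both avoid $a$, which is a contradiction. When $k=m/2$, the only possibility left is that $a$ wins as soon as one of the two agents lists it. This violates unanimity.

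\section{Anonymous rules}\label{anon}

\subsection{Set-maxmin rules}

A \emph{maxmin winner} at $P$ is an alternative $x$ that maximizes $\min_i|L(x,P_i)|$. We break ties among maxmin winners by looking at the lower contour sets themselves. Fix a strict order $\succ$ on $X$ and an injective function $u:2^X\to\mathbb R$ such that
\[
|A|<|A'|\quad\text{implies}\quad u(A)<u(A').
\]
For $X=\{x_1,\dots,x_m\}$, one such function is $u(A)=\sum_{x_j\in A}(2^m+2^{j-1})$.

\begin{definition}
Let $\sigma(x,P)=\min_{i\in N}u(L(x,P_i))$. The \textbf{set-maxmin} rule associated with $u$ and $\succ$ selects the $\succ$-best maximizer of $\sigma(\cdot,P)$.
\end{definition}

This rule always selects a maxmin winner. Unlike the anonymous maxmin rules in Theorem 1 of ABF, it needs no arithmetic condition on $n$ and $m$.

\begin{theorem}\label{setmaxmin}
Every set-maxmin rule is anonymous, efficient and regret-free truth-telling. It is top-$k$-only whenever $kn>m(n-1)$.
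\end{theorem}
\begin{proof}See Appendix \ref{proofsetmaxmin}.\end{proof}

To gain, an agent must rank the winner $x$ below some alternative $z$ that he likes less. A witness has to make $z$ beat every alternative that he prefers to $x$. In the ordinary maxmin rule, $z$ may be unable to do better than tie with one of these alternatives, and it may lose the tie. The injectivity of $u$ removes precisely these ties.

\subsection{Unanimous rules}

Set-maxmin rules have the shortest ballots among anonymous and unanimous regret-free truth-telling rules.

\begin{theorem}\label{unanimous}
Assume $k\leq m-2$. There is an anonymous, unanimous, top-$k$-only and regret-free truth-telling rule if and only if $kn>m(n-1)$.
\end{theorem}
\begin{proof}See Appendix \ref{proofunanimous}.\end{proof}

Inequality \eqref{threshold} is equivalent to $nr<m$. We sketch its necessity in the case $nr=m$. Split $X$ into $n$ blocks of size $r$. Let each agent omit a block of his own and rank the other blocks in a common order.

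By Lemma \ref{omission}(iii), no agent can move the outcome from one member of a block to another. Yet efficiency requires the outcome to respond to how that block is ranked internally. So some internal ranking drives the outcome out of the block. By Lemma \ref{invariance}, the outcome cannot return when higher blocks are rearranged. Working upward, we exclude every block.

\begin{corollary}
If $n\geq m/2$, no anonymous, unanimous and regret-free truth-telling rule is top-$k$-only for any $k\leq m-2$.
\end{corollary}

\subsection{Rules without unanimity}

Some familiar rules, such as negative plurality with a fixed tie-breaking order, are not unanimous. The next theorem covers all anonymous rules.

\begin{theorem}\label{general}\leavevmode
\begin{enumerate}
\item[(i)] If $n(r-1)\leq m-2$, there is an anonymous, top-$k$-only and regret-free truth-telling rule.
\item[(ii)] If there is such a rule, then $q(r-1)\leq m-2$ for every prime power $q\leq n$.
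\item[(iii)] If there is such a rule, then $r\leq\lceil m/n\rceil+n-2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{proofgeneral}.\end{proof}

The rule in (i) has a default alternative that any agent can impose by ranking it high enough. If nobody does, a set-maxmin rule chooses among the remaining alternatives.

For (ii), we let $q$ agents share the alternatives fractionally and equally, each omitting those of which he holds the largest shares. If $q(r-1)\geq m-1$, this produces a highly connected space of partial profiles. In each complete profile of that space, every alternative is omitted by someone. The rule then has to single out, continuously and symmetrically, agents who are needed to determine the winner and agents who are not. A theorem of Borsuk--Ulam type forbids this.

\begin{corollary}\label{rstar}
Let $r^\star$ be the largest $r$ for which an anonymous, top-$(m-r)$-only and regret-free truth-telling rule exists.
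\begin{enumerate}
\item[(i)] If $n$ is a prime power, then $r^\star=\lceil (m-1)/n\rceil$.
\item[(ii)] If $n\geq2m-4$, then $r^\star=1$, so complete rankings are needed.
\item[(iii)] $nr^\star/m\to1$ as $m/n\to\infty$, uniformly in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $q$ be the largest prime power not exceeding $n$. Theorem \ref{general} gives
\begin{equation}\label{sandwich}
\left\lceil\frac{m-1}{n}\right\rceil\leq r^\star\leq\min\left\{\left\lceil\frac{m-1}{q}\right\rceil,\ \left\lceil\frac mn\right\rceil+n-2\right\}.
\end{equation}
This proves (i). For (ii), there is a power of $2$ in the interval $[m-1,2m-4]$. For (iii), fix $\varepsilon>0$. By the prime number theorem there is $n_0$ such that $q\geq n/(1+\varepsilon)$ whenever $n\geq n_0$. Use the first upper bound for $n\geq n_0$ and the second for $n<n_0$.
\end{proof}

\begin{remark}\label{wcsp}\normalfont
A rule is \emph{worst-case strategy-proof} \citep{ikeda} if an agent cannot gain at any subprofile that gives him his worst possible outcome under truth-telling. Such a rule satisfies Lemma \ref{invariance}(i) for $j=1$, so it has the omission property if it is top-$k$-only. It is also dictatorial if it depends on a single agent. The proofs of necessity in Theorem \ref{dictator} and of Theorem \ref{general}(ii)--(iii) use no other incentive condition. These lower bounds therefore also hold for worst-case strategy-proof rules.
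\end{remark}

\section{Summary}\label{summary}

Table \ref{table} gives the shortest ballot compatible with regret-free truth-telling under each set of requirements. The one case left open is that of anonymous rules without unanimity when $n$ is not a prime power and the bounds in \eqref{sandwich} differ.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Requirements & Least ballot length $k$ & \\
\hline\hline
Non-dictatorial & $\lceil m/2\rceil$ & Th.~\ref{dictator}(i)\\ \hline
Non-dictatorial and unanimous & $\lfloor m/2\rfloor+1$ & Th.~\ref{dictator}(ii)\\ \hline
Anonymous and unanimous & $m-\max\{1,\lfloor (m-1)/n\rfloor\}$ & Th.~\ref{setmaxmin}, \ref{unanimous}\\ \hline
Anonymous, $n$ a prime power & $m-\lceil (m-1)/n\rceil$ & Cor.~\ref{rstar}(i)\\ \hline
Anonymous, $n\geq 2m-4$ & $m-1$ & Cor.~\ref{rstar}(ii)\\ \hline
Anonymous, $m/n\to\infty$ & $m-(1+o(1))\,m/n$ & Cor.~\ref{rstar}(iii)\\ \hline
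\end{tabular}
\caption{\emph{Shortest ballots for onto regret-free truth-telling rules, with $n\geq2$ and $m\geq3$.}}\label{table}
\end{table}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{dictator}}\label{proofdictator}

We start with a lemma on two agents. It will also be applied, in Appendix \ref{proofunanimous}, to a smaller set of alternatives.

\begin{lemma}\label{two}
Assume $2k\leq m$. Let $g:\mathcal P^2\to X$ have the omission property and depend on both agents. Then $2k=m$, and there is an alternative $a$, called the \textbf{default} of $g$, with the following properties. If some agent lists $a$, the outcome is $a$. Otherwise, the outcome is listed by both agents.
\end{lemma}

\begin{proof}
Call a report of an agent \emph{decisive} if it fixes the outcome whatever the other agent reports. Since $g$ depends on both agents, each has a non-decisive report. By Lemma \ref{omission}(ii), an agent who faces a non-decisive report lists the outcome. Hence:
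\begin{equation}\label{disjoint}
\text{if the two lists are disjoint, at least one report is decisive.}
\end{equation}
As $2k\leq m$, each agent has a report whose list is disjoint from that of a non-decisive report of the other. So each agent has a decisive report. A decisive report of agent 1 and a decisive report of agent 2 can be submitted together. Therefore all decisive reports fix the same outcome, say $a$.

A decisive report can face a non-decisive one, so it lists $a$. Thus every report that omits $a$ is non-decisive. If $2k\leq m-1$, two such reports can have disjoint lists, contrary to \eqref{disjoint}. Hence $2k=m$.

Now take any report that lists $a$. A report of the other agent with the complementary list omits $a$, so the first report is decisive by \eqref{disjoint}. Finally, if neither agent lists $a$, both reports are non-decisive and both agents list the outcome.
\end{proof}

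\noindent($\Longrightarrow$) Let $f$ be top-$k$-only and regret-free truth-telling, with $2k\leq m$. We show that either $f$ is dictatorial, or $2k=m$ and $f$ is not unanimous. This gives necessity in both parts. By a \emph{restriction} to $\{i,j\}$ we mean a function obtained from $f$ by fixing the reports of all other agents. There are two cases.

\medskip
\noindent\textbf{1. No restriction depends on both of its agents.} Since $f$ is onto, some agent $i$ is pivotal at some $P_{-i}$. For $j\neq i$, the restriction to $\{i,j\}$ determined by $P_{-i}$ depends on $i$, and hence not on $j$. Changing $P_j$ therefore leaves the function $f(\cdot,P_{-i})$ unchanged, and $i$ remains pivotal. Repeating this step shows that $f$ depends on $i$ alone.

As $f$ is onto, agent $i$ has a report that guarantees his best alternative. There is no witness against this report, so truth-telling must also give him that alternative. Thus $f$ is dictatorial.

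\medskip
\noindent\textbf{2. Some restriction $g$ to $\{i,j\}$ depends on both agents.} By Lemma \ref{two}, $2k=m$, so $r=k\geq2$. Let $a$ be the default of $g$. Suppose that a third agent $l$ replaces his report $P_l$ by any other, and call the new restriction $g'$. We claim that $g'$ depends on both agents and has default $a$.

Choose $x\in B(P_l)\setminus\{a\}$ and $y\in B(P_l)\setminus\{x\}$. Choose $k$-element sets $S$ and $T$ with $S\cap T=\{x\}$ and $S\cup T=X\setminus\{a\}$, and with $y\in T$ if $y\neq a$. Let $S'=(S\setminus\{x\})\cup\{y\}$. Fix a report with each of these three lists and denote it by its list. By Lemma \ref{two},
\[
g(S,T)=g(T,S)=x\quad\text{and}\quad g(S',T)=g(T,S')=y.
\]
Agent $l$ omits $x$ and $y$ at $P_l$, so the same equalities hold for $g'$. Hence $g'$ depends on both agents and has a default $a'$. If $a'\neq a$, then $a'\in S\cup T$, so $a'=g'(S,T)=x$. But $x\in T$ then gives $g'(S',T)=x\neq y$. This proves the claim.

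Applying the claim to one agent after another, every restriction to $\{i,j\}$ has default $a$. So $a$ is selected when all agents rank some $b\neq a$ first and $a$ second, and $f$ is not unanimous.

\medskip
\noindent($\Longleftarrow$) We use Theorems \ref{setmaxmin} and \ref{general}(i), whose proofs do not rely on the present theorem. If $2k\geq m$, then $2(r-1)\leq m-2$, and Theorem \ref{general}(i) provides an anonymous, top-$k$-only and regret-free truth-telling rule for two agents. If $2k>m$, Theorem \ref{setmaxmin} provides one that is also unanimous. Apply this rule to agents 1 and 2 and ignore the others. Witnesses extend by giving the other agents arbitrary reports, and no agent is a dictator. \hfill$\square$

\subsection{Proof of Theorem \ref{setmaxmin}}\label{proofsetmaxmin}

The proof is also valid for $m=2$, a case needed in Appendix \ref{proofgeneral}. Let $f$ be a set-maxmin rule. It is anonymous by definition. If all agents prefer $y$ to $x$, then $\sigma(y,P)>\sigma(x,P)$. So $f$ is efficient, and hence unanimous and onto.

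To prove regret-free truth-telling, let $P'=(P_i',P_{-i})$, $x=f(P)$ and $y=f(P')$, and assume $yP_ix$. Put $S=L(x,P_i)$, so that $|S|\leq m-1$.

If $w\notin S$, then $\sigma(w,P)\leq\sigma(x,P)\leq u(S)$. Moreover $\sigma(w,P)\neq u(S)$, because $u$ is injective and every lower contour set of $w$ contains $w$. Since $u(L(w,P_i))>u(S)$, we conclude that
\begin{equation}\label{upper}
\text{for each $w\notin S$ there is $j\neq i$ with }u(L(w,P_j))=\sigma(w,P)<u(S).
\end{equation}

Let $z$ be the best element of $S$ under $P_i'$, so that $S\subseteq L(z,P_i')$. We claim that $z\neq x$. Otherwise $\sigma(x,P')\geq\sigma(x,P)$, while \eqref{upper} gives $\sigma(y,P')\leq\sigma(y,P)$. Then
\[
\sigma(y,P')\leq\sigma(y,P)\leq\sigma(x,P)\leq\sigma(x,P')\leq\sigma(y,P').
\]
So $x$ and $y$ are maximizers at both profiles, which yields both $x\succ y$ and $y\succ x$. This proves the claim.

For each $j\neq i$, obtain $P_j^\star$ from $P_j$ by moving $z$ to first place and $x$ to second place. The lower contour set of every other alternative weakly shrinks and now has at most $m-2$ elements. By \eqref{upper}, for every report $Q$ of agent $i$,
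\begin{equation}\label{low}
\sigma(w,(Q,P^\star_{-i}))<\min\{u(S),\,u(X\setminus\{z\})\}\quad\text{for each }w\notin S.
\end{equation}

At $(P_i,P^\star_{-i})$, the score of $x$ equals the right-hand side of \eqref{low}. Each $w\in S\setminus\{x\}$ also scores less than this, since $|L(w,P_i)|\leq|S|-1\leq m-2$. Hence $f(P_i,P^\star_{-i})=x$.

At $(P_i',P^\star_{-i})$, the score of $z$ is $u(L(z,P_i'))\geq u(S)$. By \eqref{low} the outcome lies in $S$. It is not $x$, because all agents report $z$ above $x$. Thus $P^\star_{-i}$ is a witness against $P_i'$.

It remains to consider ballot length. We record two facts.
\begin{enumerate}
\item[(F1)] If $nh\leq m-1$, the outcome is never among the last $h$ alternatives of any agent. Indeed, some alternative is above position $h$ for all agents, and the outcome is a maxmin winner.
\item[(F2)] Suppose that $P_i$ and $P_i'$ differ only in the order of a common bottom segment $A$. If $f(P)$ and $f(P_i',P_{-i})$ both lie outside $A$, they are equal. Indeed, every alternative outside $A$ has the same score at the two profiles.
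\end{enumerate}
If $kn>m(n-1)$, then $nr\leq m-1$. By (F1) with $h=r$ and (F2), reordering an agent's omitted alternatives never changes the outcome. So $f$ is top-$k$-only. \hfill$\square$

\subsection{Proof of Theorem \ref{unanimous}}\label{proofunanimous}

($\Longleftarrow$) This follows from Theorem \ref{setmaxmin}.

\medskip
\noindent($\Longrightarrow$) Suppose that $r\geq2$, that $nr\geq m$, and that $f$ has the four properties. By Lemma \ref{invariance}(ii), $f$ is efficient. Write $m=br+s$ with $b\geq1$ and $0\leq s<r$. Then $n\geq b$, and $n\geq b+1$ if $s>0$.

Partition $X$ into a block $C_0$ of size $r+s$ and blocks $C_1,\dots,C_{b-1}$ of size $r$. Let $D$ be the set of profiles in which each block occupies consecutive positions in each preference, and the blocks appear from bottom to top as follows:
\begin{itemize}
\item for an agent $j\geq b$, in the order $C_0,C_1,\dots,C_{b-1}$;
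\item for an agent $j\leq b-1$, first $C_j$ and then the other blocks in increasing order of index.
\end{itemize}
A profile in $D$ is specified by $(\rho_0,\dots,\rho_{b-1})$, where $\rho_l$ is the $n$-tuple of the agents' orders on $C_l$.

\medskip
\noindent\textbf{Claim 1.} \emph{If $P,P'\in D$ share $\rho_0,\dots,\rho_l$ and $f(P)\in C_l$, then $f(P')=f(P)$.}

Pass from $P$ to $P'$ by reordering one block of one agent at a time. Each such block has index greater than $l$. Either it lies above $C_l$ for that agent, and Lemma \ref{invariance}(i) applies, or it is exactly the set that he omits, and his ballot is unchanged. This proves the claim.

\medskip
\noindent\textbf{Claim 2.} \emph{For each $l$ and each $\rho_0,\dots,\rho_{l-1}$, there is $\rho_l$ such that no profile in $D$ with components $\rho_0,\dots,\rho_l$ has its outcome in $C_l$.}

Fix $\rho_{l+1},\dots,\rho_{b-1}$ so that all agents order each of these blocks in the same way. Let $h(\rho_l)$ be the resulting outcome. By Claim 1, it suffices to find $\rho_l$ with $h(\rho_l)\notin C_l$. Suppose instead that $h$ takes all its values in $C_l$. We show that $h$ is constant. There are two cases.

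\begin{enumerate}
\item[\textbf{1.}] $|C_l|=r$. Some agent omits exactly $C_l$: agent $l$ if $l\geq1$, and agent $n$ if $l=0$. His order on $C_l$ does not affect his ballot. By Lemma \ref{omission}(iii), no other agent can move the outcome between two elements of $C_l$. So $h$ is constant.

\item[\textbf{2.}] $l=0$ and $s>0$. Agents $n-1$ and $n$ both have $C_0$ at the bottom. Each lists his best $s$ elements of $C_0$ and omits the other $r$. Fix the other agents' orders on $C_0$. Then $h$ becomes an anonymous two-agent function on the set of alternatives $C_0$, with the omission property for ballots of length $s$. Since $2s<r+s=|C_0|$, Lemma \ref{two} shows that this function does not depend on both agents. By anonymity, it depends on neither. Thus $h$ never depends on the orders of agents $n-1$ and $n$.

Suppose that another agent could change $h$ from $x$ to $y\neq x$. Let agent $n$ put $x$ and $y$ last, which changes neither value. As $r\geq2$, he now omits both, contrary to Lemma \ref{omission}(iii). So $h$ is constant.
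\end{enumerate}

Let $x\in C_l$ be the constant value of $h$, and let every agent rank $x$ last within $C_l$. Since $|C_l|\geq2$, this contradicts efficiency and proves the claim.

\medskip
Apply Claim 2 successively for $l=0,1,\dots,b-1$. We obtain a profile whose outcome lies in none of the blocks, which is impossible. \hfill$\square$

\subsection{Proof of Theorem \ref{general}}\label{proofgeneral}

\paragraph{Part (i).} Fix $a\in X$, let $Y=X\setminus\{a\}$, and let $g$ be a set-maxmin rule for $n$ agents on $Y$. Call $A\subseteq Y$ \emph{blockable} if an agent has a report that keeps the outcome of $g$ outside $A$ whatever the others report. By anonymity, this does not depend on the agent.

The set $Y$ is not blockable. Since $n(r-1)\leq|Y|-1$, fact (F1) shows that every set with at most $r-1$ elements is blockable. Moreover,
\begin{equation}\label{block}
\text{if a blockable set $A$ is a bottom segment of $Q_i$, then $g(Q)\notin A$ for all $Q_{-i}$.}
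\end{equation}
Otherwise the blocking report would be a profitable deviation with no witness, contrary to Theorem \ref{setmaxmin}.

For $P_i\in\mathcal P$, let $A(P_i)=\{y:aP_iy\}$. This is a bottom segment of $P_i|_Y$, the restriction of $P_i$ to $Y$. Say that $P_i$ \emph{insists} if $A(P_i)$ is not blockable. Define
\[
f(P)=\begin{cases}a&\text{if some report insists,}\\ g(P|_Y)&\text{otherwise.}\end{cases}
\]
A report with $a$ first insists, and a report with $a$ last does not. Hence $f$ is onto. It is also anonymous.

To see that $f$ is top-$k$-only, let $P_i$ and $P_i'$ have the same ballot. If they omit $a$, neither insists, and their restrictions to $Y$ differ only within a bottom segment of size $r-1$. If they list $a$, then $A(P_i)=A(P_i')$, and their restrictions differ only within this set. So either both reports insist, or neither does and their restrictions differ only within a blockable bottom segment. In the latter case, \eqref{block} and (F2) show that they lead to the same value of $g$. In all cases $f(P)=f(P_i',P_{-i})$.

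To see that $f$ is regret-free truth-telling, suppose that $f(P_i',P_{-i})\,P_i\,f(P)$. Then no report in $P_{-i}$ insists. There are two cases.
\begin{enumerate}
\item[\textbf{1.}] \textbf{$P_i$ insists.} Then $f(P)=a$ and $P_i'$ does not insist. As $A(P_i)$ is not blockable, there is $Q_{-i}$ with $g(P_i'|_Y,Q_{-i})\in A(P_i)$. Add $a$ at the bottom of each $Q_j$. Against this subprofile, $P_i$ yields $a$ and $P_i'$ yields a worse alternative. So it is a witness.
\item[\textbf{2.}] \textbf{$P_i$ does not insist.} By \eqref{block}, $f(P)\,P_i\,a$, so $P_i'$ does not insist either. Thus $P_i'|_Y$ is a profitable deviation under $g$, and Theorem \ref{setmaxmin} provides a witness for $g$. Adding $a$ at the bottom of each of its preferences gives a witness for $f$.
\end{enumerate}

\paragraph{Part (ii).} We use the following special case of a theorem of \citet{volovikov}; see also \citet[Theorem 5.1]{jvz}. An action is \emph{fixed-point free} if no point is fixed by the whole group.

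\begin{volovikov}
Let $p$ be a prime and $G=(\mathbb Z_p)^\alpha$. Suppose that $G$ has fixed-point free actions on a finite cell complex $K$ and on the sphere $S^d$. If $\widetilde H^j(K;\mathbb Z_p)=0$ for all $j\leq d$, there is no continuous $G$-equivariant map $K\to S^d$.
\end{volovikov}

Let $f$ be anonymous, top-$k$-only and regret-free truth-telling, and let $q=p^\alpha\leq n$ with $\alpha\geq1$. Suppose that $q(r-1)\geq m-1$; in particular $r\geq2$. Take a profile at which some agent is pivotal, and fix the reports of $n-q$ of the other agents. This gives a non-constant anonymous function $g:\mathcal P^q\to X$ with the omission property. Identify its $q$ agents with the elements of $G=(\mathbb Z_p)^\alpha$, which permutes them by translation.

Let $M=q(r-1)+1\geq m$, and fix a surjection $\pi:\{1,\dots,M\}\to X$. For each $r$-element set $E\subseteq\{1,\dots,M\}$, fix a preference $P^E$ that omits all of $\pi(E)$.

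\medskip
\noindent\textbf{Step 1: the space.} Let $Z$ be the polytope of nonnegative $q\times M$ matrices whose columns sum to $1$ and whose rows sum to $M/q=r-1+1/q$. Let $K$ be the union of its faces of dimension at most $q-1$. As $K$ is the $(q-1)$-skeleton of a contractible cell complex, $\widetilde H^j(K;\mathbb Z_p)=0$ for all $j\leq q-2$. The group $G$ acts on $K$ by permuting rows.

The equations defining $Z$ have rank at most $q+M-1=qr$. So if $z\in Z$ has $e$ positive entries, the smallest face containing $z$ has dimension at least $e-qr$. For $z\in K$ this gives $e\leq qr+q-1<q(r+1)$. Hence every $z\in K$ has a row with at most $r$ positive entries.

\medskip
\noindent\textbf{Step 2: partial profiles.} For $z\in K$, let $\tau_i(z)$ be the sum of the $M-r$ smallest entries of row $i$, and let
\[
\lambda_i(z)=\max\left\{0,\ \tfrac1{2q}-\tau_i(z)\right\}.
\]
These functions are continuous. Call agent $i$ \emph{active} at $z$ if $\lambda_i(z)>0$.

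All entries of $z$ are at most $1$. So the $r$-th largest entry in the row of an active agent is at least $1/q-\tau_i(z)>\tau_i(z)$, while the next one is at most $\tau_i(z)$. The set $E_i(z)$ of columns holding his $r$ largest entries is therefore well defined, and it is locally constant on the open set where he is active. Assign him the report $P^{E_i(z)}$. At each $z\in K$:
\begin{enumerate}
\item[(a)] Some agent is active. This follows from Step 1.
\item[(b)] If all agents are active, each alternative is omitted by some agent. Indeed, a column belonging to no $E_i(z)$ would have sum at most $\sum_i\tau_i(z)<1/2$.
\end{enumerate}

\medskip
\noindent\textbf{Step 3: deciding sets.} A set $S$ of active agents \emph{decides} at $z$ if their assigned reports fix the value of $g$, whatever the agents outside $S$ report. The empty set does not decide, because $g$ is not constant. All sets that decide at $z$ fix the same alternative $x(z)$, since the assigned reports can be completed to a single profile.

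For each nonempty set $S$ of agents, put $\delta_S(z)=\min_{i\in S}\lambda_i(z)$ if $S$ decides at $z$, and $\delta_S(z)=0$ otherwise. On the open set where all members of $S$ are active, whether $S$ decides is locally constant, so $\delta_S$ is continuous there. At every other point $\min_{i\in S}\lambda_i$ vanishes, and $\delta_S$ is continuous because $0\leq\delta_S\leq\min_{i\in S}\lambda_i$. Hence
\[
\delta(z)=\max_S\delta_S(z)
\]
is continuous. It is positive exactly where some set decides, and $x(z)$ is locally constant there.

\medskip
\noindent\textbf{Step 4: the map.} Define $\varphi:K\to\mathbb R^q_{\geq0}$ by
\[
\varphi_i(z)=\begin{cases}
|\lambda_i(z)-\delta(z)|&\text{if $\lambda_i(z)\delta(z)>0$ and $i$ lists $x(z)$,}\\
\lambda_i(z)+\delta(z)&\text{otherwise.}
\end{cases}
\]
Where $\lambda_i\delta>0$, the choice of formula is locally constant. Where $\lambda_i\delta=0$, the two continuous formulas agree. So $\varphi$ is continuous. It is $G$-equivariant because $g$ is anonymous and $P^E$ does not depend on the agent.

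We claim that $\varphi(z)$ always has a zero coordinate and a positive coordinate. There are two cases.
\begin{enumerate}
\item[\textbf{1.}] $\delta(z)=0$. Then $\varphi(z)=\lambda(z)$. Some agent is active by (a). Some agent is inactive, since otherwise the set of all agents would decide.
\item[\textbf{2.}] $\delta(z)>0$. Take $S$ with $\delta_S(z)=\delta(z)$, and let $S'$ consist of the members of $S$ who list $x(z)$. By Lemma \ref{omission}(i), $S'$ also decides, so it is nonempty. Since $S'\subseteq S$, we have $\delta_{S'}(z)\geq\delta(z)$, and hence equality. A member $i$ of $S'$ with $\lambda_i(z)=\delta(z)$ has $\varphi_i(z)=0$. On the other hand, by (b), some agent $j$ is inactive or omits $x(z)$. For him, $\varphi_j(z)\geq\delta(z)>0$.
\end{enumerate}

Therefore $\varphi/\sum_i\varphi_i$ is a continuous $G$-equivariant map from $K$ to the boundary of the standard simplex in $\mathbb R^q$, which is a sphere of dimension $q-2$. The action on this sphere is fixed-point free, because $G$ permutes the coordinates transitively. The action on $K$ is then fixed-point free too, since an equivariant map sends fixed points to fixed points. This contradicts Volovikov's Theorem with $d=q-2$.

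\paragraph{Part (iii).} Let $f$ be anonymous, top-$k$-only and regret-free truth-telling, and suppose that $r\geq\lceil m/n\rceil+n-1$. Partition $X$ into sets $C_1,\dots,C_n$, possibly empty, of size at most $\lceil m/n\rceil$. Let $D$ be the set of profiles in which each agent $i$ omits all of $C_i$.

At any $P\in D$, Lemma \ref{omission}(iii) gives
\[
|O_i(P_{-i})|\leq|C_i|+n-1\leq r.
\]
By Lemma \ref{omission}(ii), no agent is pivotal. As $D$ is a product set, $f$ takes a single value $x$ on it. Since $r\geq|C_i|+1$ for each $i$, the set $D$ contains a profile at which all agents omit $x$. By Lemma \ref{omission}(i), $f$ is constant, which contradicts that it is onto. \hfill$\square$

\end{document}
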